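# SHARP BOUNDS ON THE SMOOTHED COMPLEXITY OF FINDING SECOND ORDER POINTS IN UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a random linear perturbation of a nonconvex function can shorten the search for a second order point. The function has $n$ variables and an $L$-Lipschitz Hessian, and its initial gap is at most $\Delta$ under all linear perturbations of norm up to $10\sigma\sqrt n$. The perturbation is Gaussian with standard deviation $\sigma$. Let $\mathcal C=\min\{\Delta L^{1/2}\varepsilon^{-3/2},\,\Delta^4L^2\sigma^{-6}\}$. For large $n$ and $n^{60}\le\mathcal C\le2^{\sqrt n}$, we prove that every randomized algorithm, with derivatives of any order, needs more than $n^{-60}\mathcal C$ evaluations to find a point with gradient norm at most $\varepsilon$ and curvature at least $-\sqrt{L\varepsilon}$. Newton-type methods attain this bound up to a power of $n$ and an additive $\log\log(1/\varepsilon)$ term. In polylogarithmic dimension, therefore, the worst case complexity survives the perturbation down to accuracies of order $\sigma^4$, and no further. If only the gradient has a prescribed Lipschitz constant, no algorithm approximates a local minimizer with a number of evaluations polynomial in $n$, $1/\sigma$, and $\log(1/\varepsilon)$.

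**Key words.** unconstrained optimization, Newton-type method, negative curvature direction, smoothed analysis, oracle complexity

**AMS subject classifications.** 90C30, 90C60, 65K05

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f_b(x):=f(x)-b^Tx,\qquad b\sim N(0,\sigma^2I),\tag{1.1}$$

where $f$ is twice continuously differentiable and possibly nonconvex. We write $H(x)$ for the common Hessian of $f$ and $f_b$. Norms are Euclidean or spectral unless otherwise indicated.

A Newton-type method works in two phases. It must first reach a region of convexity around a minimizer, and it then converges rapidly. Lucidi, Rochetich, and Roma [9], building on the curvilinear searches of [10, 11], combined negative curvature directions with nonmonotone steps in order to shorten the first phase. Under their conditions on the directions and the level set, the iterates converge to a local minimizer whenever some limit point has a nonsingular Hessian. By Sard's theorem, all stationary points of $f_b$ have this property with probability one. Problem (1.1) is thus a natural setting for the question behind [9]: once degeneracy has been removed, how short can the first phase be made?

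The worst case theory does not answer this question. Suppose that $H$ is $L$-Lipschitz and that the initial gap is at most $\Delta$. Cubic regularization [12, Theorem 1] finds a point with

$$\|\nabla f_b(x)\|\le\varepsilon,\qquad\lambda_{\min}(H(x))\ge-\sqrt{L\varepsilon}\tag{1.2}$$

in $O(1+\Delta L^{1/2}\varepsilon^{-3/2})$ evaluations. This order is optimal [4], and worst case lower bounds are now available in logarithmic dimension as well [15]. However, these lower bounds work by keeping the gradient above a threshold, and they tolerate perturbations only up to that threshold. For (1.1) they lead at best to the order $\sigma^{-3/2}$. The lower bound of [2] for the curvature condition is insensitive to linear terms. Its dimension is at least the number of evaluations, though, so it does not exclude a cost polynomial in $n$. Bounds logarithmic in $1/\varepsilon$, such as that of [6], take a uniform nondegeneracy of the stationary points as an assumption.

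Model (1.1) is an instance of the smoothed analysis of Spielman and Teng [13]. Cortild and Cartis [5] have recently studied smoothed upper bounds for continuous optimization methods, in particular on convex problems. Attias et al. [3] give smoothed upper and lower bounds for fixed points of general maps. We know of no corresponding lower bound for minimization that holds for all algorithms in low dimension.

Our main result is such a bound. It shows that the complexity of (1.1)–(1.2) is governed by

$$\mathcal C=\min\left\{\frac{\Delta L^{1/2}}{\varepsilon^{3/2}},\ \frac{\Delta^4L^2}{\sigma^6}\right\}.\tag{1.3}$$

One might expect noise of size $\sigma$ to erase all difficulties at accuracies finer than $\sigma$. For $\Delta=L=1$, formula (1.3) says instead that they persist down to $\varepsilon\approx\sigma^4$.

In section 2 we state the assumptions and the lower bound, which equals $n^{-60}\mathcal C$ for large $n$ and $n^{60}\le\mathcal C\le2^{\sqrt n}$. We also show that polynomial smoothed complexity is impossible if, as in [9], no modulus of continuity is prescribed for the Hessian.

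In section 3 we construct the difficult functions. Hiding a long descent path is an idea of [1, 14], the argument that one evaluation uncovers at most one link follows [4], and the regularization is that of Lasry and Lions [8]. The new ingredient is a chain of random Cantor-type sets, which forces a long search for most linear terms at once.

In section 4 we show that the exponents in (1.3) are sharp, by means of a nonmonotone method that uses Newton directions and directions of low curvature. All proofs are in the appendix.

## 2. Lower bounds

An *algorithm* selects points one after another, possibly at random, and finally returns a point $\hat x$. At each selected point it performs an *evaluation*, which supplies the value and the derivatives of $f_b$. It knows the parameters of the problem, and arithmetic operations are not counted. In the lower bounds it may also be told $b$ and may receive derivatives of all orders. Methods based on Hessian-vector products, including those of [9], are therefore covered.

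We take the origin as the starting point, put $\rho=10\sigma\sqrt n$, and use the following conditions.

**Condition 1.** $f(x)\ge f(0)-\Delta+\rho\|x\|$ for all $x$.

**Condition 2.** $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y$.

Condition 1 is equivalent to $f_b(0)-\inf f_b\le\Delta$ for every $\|b\|\le\rho$. Since $\mathbb P(\|b\|>\rho)\le1/100$, it is the usual assumption on the initial gap, imposed on the perturbed problems. Below, $n_0$ is an absolute constant, and probabilities refer to $b$ and to the random choices of the algorithm.

**Theorem 2.1.** *Let $n\ge n_0$, and let $\Delta,L,\sigma,\varepsilon>0$ satisfy $\mathcal C\ge n^{60}$. For every algorithm that performs at most*

$$n^{-60}\min\{\mathcal C,2^{\sqrt n}\}$$

*evaluations, there is a $C^\infty$ function $f$ satisfying Conditions 1 and 2 for which $\hat x$ violates (1.2) with probability at least $9/10$.*

**Theorem 2.2.** *Let $n\ge n_0$, $\Delta=1$, $\sigma=n^{-15/2}/10$, and $n^{-6}2^{-\sqrt n/2}\le\varepsilon\le n^{-7}$. For every algorithm that performs at most $n^{-14}\varepsilon^{-2}$ evaluations, there is a $C^\infty$ function $f$, with $1$-Lipschitz gradient and satisfying Condition 1, for which the following holds with probability at least $9/10$: no local minimizer of $f_b$ lies within distance $\varepsilon$ of $\hat x$.*

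For the smallest $\varepsilon$ in Theorem 2.2, both $1/\sigma$ and $\log(1/\varepsilon)$ are polynomial in $n$, while the lower bound is $n^{-2}2^{\sqrt n}$.

*Remark 2.1.* The proofs of both theorems apply to any distribution of $b$. The Gaussian law is needed only in section 4.

## 3. Construction of the objective function

Both theorems follow by rescaling the next statement.

**Proposition 3.1.** *Let $n\ge n_0$ and $n^2\le M\le2^{\sqrt n}$. There is a random $C^\infty$ function $f$ on $\mathbb R^n$ with the following properties.*

(i) *Its gradient is $n^7$-Lipschitz and its Hessian is $n^{15}$-Lipschitz.*

(ii) *$f(x)\ge f(0)-n^3M+n^{-2}\sqrt M\,\|x\|$ for all $x$.*

(iii) *Fix any $b\in\mathbb R^n$ and any algorithm that performs at most $M/n^2$ evaluations. With probability at least $9/10$, every $x$ with $\|x-\hat x\|\le n^{-8}$ satisfies $\|\nabla f_b(x)\|>n^{-2}$ or $\lambda_{\min}(H(x))\le-n^5$.*

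Up to powers of $n$, the function is a chain of $M$ links, each of which lowers the objective by one unit on average. Each link is a network of segments parallel to the axes. Its slopes are integers and extend up to $\sqrt M$. A typical linear term therefore produces no minimizer inside a segment and drives the iterates to a junction. There the next link begins, at a lower level.

We use the parameters

$$q=2\lfloor\sqrt n/4\rfloor,\quad Q=q+8,\quad m=qQ,\quad K=n^5,\quad\Lambda=4nK,\quad\eta=\frac1{100n},\quad r=\frac\eta{2\Lambda}.$$

Let $J$ be the largest integer with $m^J\le M$, and let $S=q^J/2$, which is an integer. For large $n$,

$$1\le J\le q,\qquad Q\le\sqrt n,\qquad m\le n/3,\qquad K>16\,nJmQ^4.\tag{3.1}$$

**Step 1: The tree.** Consider an ordered tree whose root has height $J$. The root has $m$ children, of height one less. So does every other node of positive height that is not the last child of its parent. The remaining nodes are leaves.

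Number the nodes $0,1,\dots,T$ in depth-first order, each node before its children. Write $j(t)$ for the height of $t$ and $\pi(t)$ for its parent. The *subtree* of $a$ includes $a$ and is an interval of integers beginning at $a$. We have $(m-1)^J\le T\le2m^J$. Because last children are leaves, for $t\ge1$,

$$t-1\text{ is }\pi(t),\text{ a child of }\pi(t),\text{ or a grandchild of }\pi(t).\tag{3.2}$$

**Step 2: The sets.** For $0\le j\le J$, divide $\mathcal I=[-Q^J/2,Q^J/2]$ into closed intervals of length $Q^j$, called *cells of height $j$*. A cell of positive height consists of $Q$ cells of the next lower height, which we label $0,\dots,Q-1$ from left to right. For $\xi\in\{0,\dots,q/2\}$, the *pattern* $\xi$ deletes the eight distinct labels

$$0,\quad\xi+1,\ \xi+2,\ \xi+3,\quad Q-4-\xi,\ Q-3-\xi,\ Q-2-\xi,\quad Q-1.$$

It keeps $q$ labels, placed symmetrically.

Choose independent uniform patterns $\xi_{t,l}$ for $1\le t\le T$ and $1\le l\le n$. Put $V_{0,l}=\mathcal I$. Obtain $V_{t,l}$ by applying $\xi_{t,l}$ in every cell of height $j(t)+1$ that makes up $V_{\pi(t),l}$. Then $V_{t,l}$ is a union of $q^{J-j(t)}$ cells of height $j(t)$.

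**Step 3: The costs.** Let the measure $\nu_{t,l}$ spread a mass $q^{j(t)}$ uniformly over each of these cells. Define

$$\psi_{t,l}(p)=\frac12\int|p-z|\,d\nu_{t,l}(z)-D_t,\qquad D_0=0,\quad D_t=D_{t-1}+m^{j(t)+1}.$$

**Step 4: The pieces.** A *free coordinate* $i$ and nodes $t_1,\dots,t_n$ determine a set and a cost on it:

$$P=\{p\in\mathbb R^n:\ p_l\in V_{t_l,l}\text{ for all }l\ne i\},\qquad c_P(p)=\sum_{l=1}^n\psi_{t_l,l}(p_l).$$

The *pieces of index $t$* are the following, for $i=1,\dots,n$:

- $A_{t,i}$, with free coordinate $i$ and $t_l=t$ for all $l$;
- if $t\ge1$, $B_{t,i}$, with free coordinate $i$, $t_l=t$ for $l\le i$, and $t_l=t-1$ for $l>i$.

**Step 5: Regularization.** Put

$$U_P(y)=\min_{p\in P}\Big\{c_P(p)+\frac K2\|y-p\|^2\Big\},\qquad u_t(y)=\min_{P\text{ of index}\le t}U_P(y),$$

$$v_t(x)=\max_y\Big\{u_t(y)-\frac\Lambda2\|x-y\|^2\Big\},\qquad f^{(t)}=v_t*\varphi.$$

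Here $\varphi$ is the product of $n$ copies of a fixed even $C^\infty$ probability density on $[-1,1]$, each rescaled to $[-r/\sqrt n,r/\sqrt n]$. Its support lies in the ball of radius $r$. We denote by $y_t(x)$ the maximizer in the definition of $v_t(x)$. A piece $P$ is *active* at $y$ if $U_P(y)=u_T(y)$. Finally,

$$f(x)=f^{(T)}(x)-\theta^Tx,$$

where $\theta$ is uniform on $[0,1]^n$ and independent of the patterns. Note that $u_t$, $y_t$, and $f^{(t)}$ depend only on the patterns of the nodes $1,\dots,t$.

## 4. A globalization algorithm with matching complexity

The following method works on functions $F_k$ that differ from $f_b$ by a slowly moving linear term. This term vanishes at a random final time. Each step is nonincreasing for $F_k$ but may increase $f_b$. As long as the iterates stay outside a region of fast local convergence, the motion produces a decrease on average, and Condition 1 limits the total decrease available.

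**NONMONOTONE ALGORITHM WITH A MOVING LINEAR TERM (NML).**

*Data:* $\mu=\sigma^2/(1000\sqrt n\,\Delta)$, $h=\mu/(4L)$, $N=\lceil500\Delta/(\mu h^2)\rceil$.

*Step 1: Initialization.* Draw, independently, $\tau$ uniform on $\{1,\dots,N\}$ and $\zeta_1,\dots,\zeta_N\sim N(0,I)$. Let $w_0=0$, and let $w_k$ be the projection of $w_{k-1}+\mu h\zeta_k$ onto the ball $\|w\|\le\sigma/10$. Put $F_k(x)=f_b(x)-(w_k-w_\tau)^Tx$, $x_1=0$, and $k=1$.

*Step 2: Termination.* If $k=\tau$, return $\hat x=x_k$.

*Step 3: Directions.* Let $g_k=\nabla F_k(x_k)$ and $H_k=H(x_k)$.

(a) If $\lambda_{\min}(H_k)<\mu$, set $s_k=0$. Using $H_k$ alone, select an eigenvector of length $h$ for this eigenvalue. Let $d_k$ be this vector or its opposite, so that $g_k^Td_k\le0$.

(b) Otherwise set $d_k=0$, and let $s_k$ be $-H_k^{-1}g_k$, shortened to length $h$ if it is longer.

*Step 4: Update.* Let $x_{k+1}$ minimize $F_k$ over $\{0,\ x_k,\ x_k+s_k+d_k\}$, taking the first point in case of a tie. Increase $k$ by one and go to Step 2.

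**Theorem 4.1.** *Let Conditions 1 and 2 hold, with $\Delta^4L^2\ge\sigma^6$. Algorithm NML performs at most $N=O(n^{3/2}\Delta^4L^2\sigma^{-6})$ evaluations. With probability at least $3/4$, the Newton iterates $z_0=\hat x,z_1,\dots$ for $f_b$ satisfy*

$$\|z_j-x_*\|\le h\,2^{-2^j},$$

*where $x_*$ is a local minimizer of $f_b$ with $H(x_*)\succeq\frac34\mu I$. In that case they satisfy (1.2) after $O(\log\log(4+\Delta L^{1/2}\varepsilon^{-3/2}))$ steps.*

Let $\mathcal N$ be the least number of evaluations with which some algorithm achieves (1.2) with probability at least $3/4$ for every $f$ satisfying Conditions 1 and 2. Cubic regularization applies whenever $\|b\|\le\rho$. Combining it with Theorems 2.1 and 4.1 gives the following.

**Corollary 4.2.** *If $n\ge n_0$ and $n^{60}\le\mathcal C\le2^{\sqrt n}$, then*

$$n^{-60}\,\mathcal C\le\mathcal N\le O\big(n^{3/2}\mathcal C+\log\log(4+\Delta L^{1/2}\varepsilon^{-3/2})\big).$$

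For large $\mathcal C$ one may take $n=\lceil(\log_2\mathcal C)^2\rceil$. Apart from the additive term, the two bounds then differ by a power of $\log\mathcal C$.

## 5. Conclusions

A random linear term makes all stationary points nondegenerate, but it shortens the search for a minimizer much less than its size suggests. Under Conditions 1 and 2, and in the range of Corollary 4.2, this search costs $\mathcal C$ evaluations up to powers of $n$. No choice of negative curvature directions or of stabilization strategy improves the exponents.

We have not optimized the powers of $n$, and Algorithm NML serves only to establish sharpness. The lower bounds concern second order points and local minimizers. Our functions may have saddle points that are easy to find, so the smoothed complexity of first order stationarity is not settled here.

## Appendix

We first prove four lemmas on the construction of section 3.

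**Lemma A.1.** *For every coordinate $l$, the following hold.*

(a) *$\psi_{t,l}$ is convex and $C^1$, its derivative is an integer outside $V_{t,l}$, and $\psi_{t,l}(p)\ge S|p|-Jm^{J+1}$.*

(b) *$\psi_{t,l}<\psi_{t-1,l}$ everywhere, for $t\ge1$.*

(c) *If $t$ is in the subtree of $a$, then $V_{t,l}\subset V_{a,l}$ and $\psi_{t,l}\ge\psi_{a,l}-2Jm^{j(a)+1}$.*

(d) *For every $z\in\mathbb R$ and $0\le j<J$, there is a pattern such that every cell of height $j$ with a kept label is at distance at least $Q^j$ from $z$.*

*Proof.* We omit $l$ and write $G_t=\psi_t+D_t$. Let $t$ be in the subtree of $a$, and let $j=j(a)$. By construction $V_t\subset V_a$. On each cell of $V_a$, the measure $\nu_t$ has mass $q^j$ and is symmetric about the center. The contribution of this cell to $G_t(p)$ is therefore independent of $t$, unless $p$ is interior to the cell. In that case it lies in $[0,m^j/2]$. Hence

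$$|G_t-G_s|\le m^j/2\qquad\text{for all }s,t\text{ in the subtree of }a.\tag{A.1}$$

The subtree has at most $m^{j-i}$ nodes of height $i$. Thus $D_t-D_a\le\sum_{i<j}m^{j-i}m^{i+1}=jm^{j+1}$, which with (A.1) proves (c). Part (b) follows from (3.2), the definition of $D_t$, and (A.1) with $a=\pi(t)$.

The measure $\nu_t$ has no atoms, total mass $2S$, and mean zero. Hence $G_t'(p)=\nu_t((-\infty,p])-S$ is continuous and nondecreasing, and it is an integer outside $V_t$. Jensen's inequality gives $G_t(p)\ge S|p|$. Since $D_t\le Jm^{J+1}$, (a) follows.

In (d), any pattern works if $z\notin\mathcal I$, because the end labels are deleted. Otherwise $z$ lies in a cell of height $j$ with some label $k$. By symmetry we may assume $k\le q/2+3$. Let $\xi$ be the integer in $[0,q/2]$ nearest to $k-2$. This pattern deletes the labels $k-1,k,k+1$ modulo $Q$, which proves (d). ∎

**Lemma A.2.** *The maximizer $y_t(x)$ is unique and $2$-Lipschitz in $x$, and $\nabla v_t(x)=\Lambda(y_t(x)-x)$. Almost everywhere, $-\Lambda I\preceq\nabla^2v_t\preceq2KI$. Moreover, $f$ has properties* (i) *and* (ii) *of Proposition 3.1.*

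*Proof.* The function $u_t-\frac K2\|\cdot\|^2$ is an infimum of affine functions. Hence $W=\frac\Lambda2\|\cdot\|^2-u_t$ is $(\Lambda-K)$-strongly convex, and its conjugate $W^*$ is convex with a $(\Lambda-K)^{-1}$-Lipschitz gradient. We have

$$v_t(x)=W^*(\Lambda x)-\tfrac\Lambda2\|x\|^2,\qquad y_t(x)=\nabla W^*(\Lambda x).$$

The assertions on $y_t$ and $v_t$ follow, since $\Lambda/(\Lambda-K)\le2$.

In particular $\nabla f$ is $\Lambda$-Lipschitz, with $\Lambda=4n^6$. For a unit vector $e$ we have $\int|\partial_e\varphi|=O(n/r)$. So the Hessian of $f$ has Lipschitz constant $O(\Lambda n/r)=O(n^{14})$. This proves (i).

By Lemma A.1(a),

$$v_T(x)\ge u_T(x)\ge S\|x\|_1-nJm^{J+1}-nS^2/(2K).$$

The same lower bound holds for $f^{(T)}$, by Jensen's inequality. Taking $p=0$ in $A_{0,1}$ gives $u_T(y)\le nm^J/4+\frac K2\|y\|^2$. Hence $v_T(x)\le nm^J/4+K\|x\|^2$ and $f(0)\le nm^J/4+Kr^2$. Since $S^2\le m^J$ and $\theta^Tx\le\|x\|_1$,

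$$f(x)\ge f(0)-2nJm^{J+1}+(S-1)\|x\|.$$

Here $2nJm^{J+1}\le n^3M$. Also, $J\le q$ gives $2S=m^{J/2}(q/Q)^{J/2}\ge e^{-4}\sqrt{M/n}$. This proves (ii) for large $n$. ∎

The next lemma shows that an evaluation uncovers at most one new node.

**Lemma A.3.** *Let $0\le t\le T-2$. Fix a point $x$ and the patterns of the nodes $1,\dots,t$. With probability at least $1-2nTe^{-(n-1)/q}$, the following holds for all $x'$ with $\|x'-x\|\le2r$: we have $v_T(x')=v_{t+1}(x')$, and no piece of index greater than $t+1$ is active at $y_T(x')$.*

*Proof.* Let $y=y_t(x)$, which is determined by the fixed data, and let $j=j(\pi(t+1))\ge1$. We first show that, whatever the remaining patterns are,

$$\|y_{t+1}(x')-y\|\le Q^{j-2}/2\qquad\text{for }\|x'-x\|\le2r.\tag{A.2}$$

By (3.2), both $t$ and $t+1$ are in the subtree of $\pi(t+1)$. By Lemma A.1(c), a piece of index $t+1$ with free coordinate $i$ is contained in $A_{\pi(t+1),i}$, and its cost is lower by at most $E=2nJm^{j+1}$. Thus $u_t-E\le u_{t+1}\le u_t$.

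Consequently $y_{t+1}(x)$ comes within $E$ of maximizing $u_t-\frac\Lambda2\|x-\cdot\|^2$. This function is $(\Lambda-K)$-strongly concave, with maximizer $y$. Using $\Lambda-K\ge4K$, $m\le Q^2$, and (3.1), we get

$$\|y_{t+1}(x)-y\|^2\le\frac{2E}{\Lambda-K}\le\frac{Q^{2j-4}}{16}.$$

Since $y_{t+1}$ is $2$-Lipschitz and $4r\le1/(4Q)$, (A.2) follows.

Now let $P$ be a piece of index $s\ge t+2$, with free coordinate $i$ and nodes $t_l\in\{s-1,s\}$. Let $a$ be the lowest ancestor of $s$ with $a\le t$. Its subtree is an interval containing $a$ and $s$, so it contains $t+1$ and $s-1$. In particular $j(a)\ge j$. Put $d=Q^{j(a)-2}$.

For each $l$ we select a node $a_l>t$ in the subtree of $a$, such that $t_l$ is in the subtree of $a_l$ and $j(a_l)\ge j(a)-2$:

- If $a=\pi(s)$, take $a_l=t_l$ and use (3.2).
- Otherwise, take the child of $a$ whose subtree contains $\pi(s)$. It exceeds $t$ by the choice of $a$, and its subtree contains $s-1$ and $s$ by (3.2).

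Let $z_l$ minimize $\psi_{a,l}(p)+\frac K2(p-y_l)^2$ over $p\in\mathbb R$, where $y_l$ denotes the $l$th coordinate of $y$. It is determined by the fixed data. Call a coordinate $l\ne i$ *separated* if every cell of height $j(a_l)$ whose label is kept by $\xi_{a_l,l}$ is at distance at least $Q^{j(a_l)}$ from $z_l$. These events are independent, and each has probability at least $1/q$ by Lemma A.1(d). So a separated coordinate exists, except with probability at most $e^{-(n-1)/q}$.

Suppose that $l$ is separated. Let $\|y'-y\|\le d/2$ and $p\in P$. The function $\Phi(z)=\psi_{a,l}(z)+\frac K2(z-y'_l)^2$ is $K$-strongly convex. Its minimizer $z'_l$ satisfies $|z'_l-z_l|\le d/2$, because proximal maps are nonexpansive. Since $p_l\in V_{a_l,l}$, we get $|p_l-z'_l|\ge d/2$.

Obtain $p'$ from $p$ by moving $p_l$ a distance $d/2$ toward $z'_l$. The end labels are always deleted, so $p'_l\in V_{\pi(a_l),l}\subset V_{a,l}$. Hence $p'\in A_{a,i}$. As $p'_l$ lies between $z'_l$ and $p_l$, strong convexity gives $\Phi(p_l)\ge\Phi(p'_l)+Kd^2/8$. Lemma A.1(c) now yields

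$$U_P(y')\ge U_{A_{a,i}}(y')+\frac{Kd^2}8-2nJm^{j(a)+1}>u_t(y'),\tag{A.3}$$

where the last inequality uses (3.1) and $a\le t$.

There are at most $2nT$ pieces of index at least $t+2$. With the stated probability, each of them has a separated coordinate. By (A.2), inequality (A.3) then holds for all of them at $y'=y_{t+1}(x')$. So none of them is active at $y'$, and $u_T(y')=u_{t+1}(y')$. Since $u_T\le u_{t+1}$ everywhere, it follows that $y_T(x')=y'$ and $v_T(x')=v_{t+1}(x')$. ∎

**Lemma A.4.** *Let every coordinate of $\beta\in\mathbb R^n$ be at distance greater than $2\eta$ from the integers. Suppose that no piece of index $T$ is active at $y_T(x')$ for any $x'$ with $\|x'-x\|\le r$. If $\|\nabla f^{(T)}(x)-\beta\|\le\eta$, then $\lambda_{\min}(\nabla^2f^{(T)}(x))\le-2K$.*

*Proof.* Let $\|x'-x\|\le r$ and $y=y_T(x')$. The vector $\nabla f^{(T)}(x)$ is an average of $\nabla v_T$ over the ball of radius $r$ about $x$. It therefore differs from $\nabla v_T(x')$ by at most $2r\Lambda=\eta$. Hence no coordinate of $\nabla v_T(x')$ is an integer.

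We claim that $u_T$ is not differentiable at $y$. Suppose that it is. Let $P$ be active at $y$, with index $t<T$ and free coordinate $i$, and let $p$ attain $U_P(y)$. The quadratic $c_P(p)+\frac K2\|\cdot-p\|^2$ touches $u_T$ from above at $y$. Together with the optimality of $y$, this gives

$$K(y-p)=\nabla u_T(y)=\Lambda(y-x')=\nabla v_T(x').$$

Optimality in the free coordinate shows that $\psi_{t,i}'(p_i)$ equals the $i$th coordinate of this vector. It is thus not an integer, so $p_i\in V_{t,i}$ by Lemma A.1(a).

If $P=B_{t,i}$ with $i<n$, then $p$ also belongs to $B_{t,i+1}$. In all other cases it belongs to $B_{t+1,1}$. By Lemma A.1(b), its cost in the new piece is strictly smaller. This contradicts the activity of $P$ and proves the claim.

The function $u_T$ is locally Lipschitz, hence differentiable almost everywhere. So the Lipschitz map $y_T$ sends the ball into a null set. By the area formula [7], its Jacobian $I+\nabla^2v_T/\Lambda$ is singular almost everywhere on the ball. At such points $\nabla^2v_T$ has the eigenvalue $-\Lambda$, and Lemma A.2 gives

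$$\operatorname{tr}\nabla^2v_T\le-\Lambda+2nK=-2nK.$$

Averaging against $\varphi$ yields $\operatorname{tr}\nabla^2f^{(T)}(x)\le-2nK$, and the assertion follows. ∎

**Proof of Proposition 3.1.** Only (iii) remains. We have $T\ge m^J(1-J/m)\ge M/(2m)$, so $M/n^2\le T-2$. Treat the output as one more evaluation.

Consider an auxiliary run in which the successive points $x^0,x^1,\dots$ are answered as follows: at $x^t$, the algorithm receives the value and the derivatives of $f^{(t+1)}(x)-(b+\theta)^Tx$. Then $x^t$ is independent of the patterns of the nodes greater than $t$, and only indices $t\le T-2$ occur. Hence the conclusion of Lemma A.3 holds at every $x^t$, except with probability at most

$$2nT^2e^{-(n-1)/q}\le8n\,4^{\sqrt n}e^{1-2\sqrt n}\le\frac1{20}$$

for large $n$.

When it holds, $f^{(T)}=f^{(t+1)}$ on the ball of radius $r$ about each $x^t$. By induction, the auxiliary run then coincides with the true run. Moreover, no piece of index $T$ is active at $y_T(x')$ for $\|x'-\hat x\|\le2r$.

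The vector $\beta=b+\theta$ satisfies the hypothesis of Lemma A.4, except with probability at most $4\eta n=1/25$. We apply that lemma at each $x$ with $\|x-\hat x\|\le r$. Since $r\ge n^{-8}$ and $\eta\ge n^{-2}$ for large $n$, (iii) follows. ∎

**Proof of Theorem 2.1.** Rescaling the variables and the function values leaves $\mathcal C$ and the form of (1.2) unchanged. We may therefore assume $\Delta=L=1$.

Let $M=n^{-58}\min\{\mathcal C,2^{\sqrt n}\}$, which lies in $[n^2,2^{\sqrt n}]$ for large $n$. With $f$ from Proposition 3.1, put

$$\tilde f(x)=\frac1{n^3M}\,f\big(n^{-4}M^{1/3}x\big).$$

Its Hessian is $1$-Lipschitz, and

$$\tilde f(x)\ge\tilde f(0)-1+n^{-9}M^{-1/6}\|x\|.$$

Since $M\le n^{-58}\sigma^{-6}$, we have $n^{-9}M^{-1/6}\ge n^{2/3}\sigma\ge\rho$. Thus Conditions 1 and 2 hold.

The algorithm performs at most $M/n^2$ evaluations. For every $b$, property (iii) gives, with probability at least $9/10$,

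$$\|\nabla\tilde f_b(\hat x)\|>n^{-9}M^{-2/3}\qquad\text{or}\qquad\lambda_{\min}(\nabla^2\tilde f(\hat x))\le-n^{-6}M^{-1/3}.$$

Since $M\le n^{-58}\varepsilon^{-3/2}$, either alternative violates (1.2). We average over $b$ and use Fubini's theorem to select one realization of $\tilde f$. ∎

**Proof of Theorem 2.2.** Let $M=n^{-12}\varepsilon^{-2}\in[n^2,2^{\sqrt n}]$ and

$$\tilde f(x)=\frac1{n^3M}\,f\big(n^{-2}M^{1/2}x\big).$$

Its gradient is $1$-Lipschitz, and Condition 1 holds with $\Delta=1$ and $\rho=n^{-7}$. The radius $n^{-8}$ in (iii) becomes $n^{-6}M^{-1/2}=\varepsilon$, and $M/n^2=n^{-14}\varepsilon^{-2}$. A local minimizer satisfies neither alternative in (iii). We conclude by averaging as before. ∎

**Proof of Theorem 4.1.** One evaluation is needed at the origin and one at each trial point. Call the index $k$ *good* if

$$H_k\succeq\mu I\qquad\text{and}\qquad g_k^TH_k^{-1}g_k\le\mu h^2/9.$$

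We first show that $\tau$ is good with probability at least $3/4$.

Put $\bar b=b-w_\tau$, so that $F_k=f_{\bar b+w_k}$. The iterates are functions of $\bar b$ and $\zeta=(\zeta_k)$, and for the analysis we continue them up to $x_{N+1}$. Given $(\tau,\zeta)$, the law of $\bar b$ is $N(-w_\tau,\sigma^2I)$. Its total variation distance from $N(0,\sigma^2I)$ is at most $\|w_\tau\|/(2\sigma)\le1/20$. At a cost of $1/20$ in probability, we may therefore take $\bar b\sim N(0,\sigma^2I)$ independent of $(\tau,\zeta)$. At a further cost of $1/16$, by Markov's inequality, we may fix $\bar b$ with $\|\bar b\|\le4\sigma\sqrt n$.

Then $\|\bar b+w_k\|\le\rho/2$. Condition 1 and Step 4 give

$$F_k\ge f(0)-\Delta,\qquad\|x_k\|\le R:=2\Delta/\rho.$$

The assumption $\Delta^4L^2\ge\sigma^6$ implies $h\le R$.

Let $e_k=\|w_{k-1}+\mu h\zeta_k-w_k\|$. By the definition of the projection,

$$\|w_{k-1}+\mu h\zeta_k\|^2\ge\|w_k\|^2+\sigma e_k/5.$$

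Taking expectations and summing, we obtain

$$\sum_{k=1}^N\mathbb E\,e_k\le5Nn\mu^2h^2/\sigma.\tag{A.4}$$

Let $\Gamma_k=F_k(x_k)-F_k(x_{k+1})\ge0$. Then

$$\sum_{k=1}^N\Gamma_k=f(0)-F_N(x_{N+1})-\sum_{k=2}^N(w_k-w_{k-1})^Tx_k.$$

Since $\zeta_k$ is centered and independent of $x_k$,

$$\sum_{k=1}^N\mathbb E\,\Gamma_k\le\Delta+R\sum_{k=1}^N\mathbb E\,e_k.\tag{A.5}$$

We next bound $\Gamma_k$ from below. Within distance $h$ of $x_k$, the Hessian differs from $H_k$ by at most $\mu/4$.

In case (a) of Step 3, let $v$ be the selected eigenvector, normalized. Both $v$ and the occurrence of this case are determined by $\zeta_1,\dots,\zeta_{k-1}$. We have $\Gamma_k\ge h|g_k^Tv|-\frac58\mu h^2$. Also $|g_k^Tv|\ge|\alpha-\mu h\,v^T\zeta_k|-e_k$, where $\alpha$ is determined by the past. The conditional mean of the last absolute value is at least $\sqrt{2/\pi}\,\mu h$. So the conditional mean of $\Gamma_k+he_k$ is at least $(\sqrt{2/\pi}-\frac58)\mu h^2\ge\mu h^2/24$.

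In case (b), write $\omega^2=g_k^TH_k^{-1}g_k$ and $s_k=-\gamma H_k^{-1}g_k$, with $0<\gamma\le1$. Then

$$\Gamma_k\ge\gamma\omega^2-\tfrac58\gamma^2\omega^2\ge\tfrac38\gamma\omega^2.$$

If $\gamma<1$, then $\gamma\omega^2\ge\gamma\mu\|H_k^{-1}g_k\|^2\ge\mu h^2$. If $\gamma=1$ and $k$ is not good, then $\gamma\omega^2>\mu h^2/9$. Hence $\Gamma_k\ge\mu h^2/24$ whenever $k$ is not good.

The two cases give

$$\frac{\mu h^2}{24}\,\mathbb P(k\text{ is not good})\le\mathbb E\,\Gamma_k+h\,\mathbb E\,e_k.$$

By (A.4), (A.5), and $h\le R$,

$$\mathbb P(\tau\text{ is not good})\le\frac{24\Delta}{N\mu h^2}+\frac{240\,nR\mu}\sigma\le0.048+0.048.$$

Adding $1/20$ and $1/16$, the total probability of failure is less than $1/4$.

Finally, suppose that $\tau$ is good, and recall that $F_\tau=f_b$. Write $\|z\|_*^2=z^TH_\tau z$ and $\omega^2=g_\tau^TH_\tau^{-1}g_\tau$. On the ball $\|x-\hat x\|\le h$ we have $H(x)\succeq\frac34H_\tau\succeq\frac34\mu I$, and hence

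$$f_b(x)\ge f_b(\hat x)-\omega\|x-\hat x\|_*+\tfrac38\|x-\hat x\|_*^2.$$

On the boundary, $\|x-\hat x\|_*\ge\sqrt\mu\,h\ge3\omega$, so $f_b(x)>f_b(\hat x)$. The ball therefore contains an interior minimizer $x_*$. Strong convexity gives $\frac34\|x_*-\hat x\|_*\le\omega$, so $\|x_*-\hat x\|\le4h/9$.

If $\|z_j-x_*\|\le h/2$, then $z_j$ is in the ball, and

$$\|z_{j+1}-x_*\|\le\frac4{3\mu}\cdot\frac L2\|z_j-x_*\|^2=\frac{\|z_j-x_*\|^2}{6h}.$$

The stated rate follows by induction. Moreover, $H(z_{j+1})$ is positive definite, and

$$\|\nabla f_b(z_{j+1})\|\le\tfrac L2\|z_{j+1}-z_j\|^2\le2Lh^2\,2^{-2^{j+1}}.$$

Since $Lh^2\le\sigma^4/(L\Delta^2)\le\Delta^{2/3}L^{1/3}$, the last assertion follows. ∎
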